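# A Short Proof of Identifiability for Higher-order General-response Cognitive Diagnostic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order cognitive diagnostic models explain item responses by binary attributes, and explain the attributes by Gaussian traits through a probit link. Liu, Lee, and Gu proved that such a model is identifiable, together with its unknown Q-matrix, under explicit design conditions. The model has monotone items from identifiable response families, a known anchor item for each attribute, and a known subscale or bifactor structure. Their proof imports a tensor-based identifiability theorem for the data layer and a separate theorem for the bifactor layer. We give a short proof that imports neither. For the data layer, we compute one expectation in two ways. For the bifactor layer, we use one application of the rank–nullity theorem and a count. We keep their conditions on the higher-order loadings and their requirement of two pure items per attribute. Their condition that the remaining items separate all attribute profiles is weakened: it suffices that each attribute be measured by a third item.

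**Keywords:** Anchor Items; Bifactor Model; Cognitive Diagnostic Models; Identifiability; Q-matrix.

## 1 Introduction

Cognitive Diagnostic Models (CDMs) describe an examinee by a profile of binary attributes, and a Q-matrix records which attributes each item measures. Higher-order CDMs (de la Torre and Douglas, 2004) attribute the dependence among the attributes to a few continuous traits. Liu et al. (2025) extended these models to general response types and an unknown Q-matrix, under the name higher-order general-response CDMs (HO-GRCDMs). Their main theorem, Theorem 1, gives conditions under which the response distribution determines every parameter.

That theorem is proved layer by layer, and most of the work lies in two cited results. The data layer is identified by a proposition of Lee and Gu (2025). It follows the approach of Allman et al. (2009), which rests on Kruskal's (1977) uniqueness theorem for three-way arrays. The bifactor layer is identified by Theorem 7 of Fang et al. (2021). More recent work treats related questions, including recovery of the graph alone (Gu, 2025), generic identifiability without pure items (Zhang et al., 2026), and rotational uniqueness in block-structured models (Cui and Xu, 2026). We know of no shorter proof of the theorem itself in this literature.

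This paper makes two contributions. *First*, we identify the data layer with a single moment identity. We build an unbiased indicator of an attribute profile from the anchor items under a competing parameter value, and another from a second set of pure items under the true value. Multiplying the two collapses both mixtures to one term. Kruskal's theorem could instead be replaced by the classical eigenvector method for latent classes (Green, 1951; Anderson, 1954). That method still requires a rank argument, simultaneous diagonalization, and a translation of unlabeled classes into attribute profiles. Our proof needs none of these steps, and it works under a weaker condition on the Q-matrix.

The closest earlier idea is due to Xu (2017), who studied binary responses and a known Q-matrix. He shifts one block of pure items by competing parameters and another by true parameters, and then proceeds through the profiles in a five-step induction. We borrow this mixing of the two parameter values. Normalizing the shifts into unbiased indicators lets us treat all profiles at once, for any response type and without knowing the competing Q-matrix beyond the anchors. Inverting the noise of anchors is also a known device; see Halpern et al. (2015).

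*Second*, we identify the bifactor layer with one inequality, which bounds the number of communalities on which two parameter values can disagree. The inequality is a counting form of the row-deletion argument of Anderson and Rubin (1956), related to the counting rules discussed by Hosszejni and Frühwirth-Schnatter (2022). It covers both bifactor conditions of the theorem at once, with no need to construct disjoint nonsingular submatrices. Removing the general factor then leaves a subscale model.

The remaining ingredients are standard, and we include them to make the proof complete. The layerwise plan and the subscale argument are those of Liu et al. (2025); the latter is the familiar two- and three-indicator rule (Bollen, 1989). The reduction to tetrachoric correlations follows Fang et al. (2021). Beyond elementary linear algebra and probability, we use only the formula for the derivative of a bivariate normal probability with respect to its correlation.

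Section 2 defines the model. Section 3 states the identifiability results, and Section 4 discusses their scope. The proofs follow in the Supplementary Material.

## 2 Model Setup

Let $\mathbf R=(R^1,\dots,R^J)$ be the responses, $\mathbf A\in\{0,1\}^K$ the attributes, and $\theta\in\mathbb R^D$ the traits. Write $[K]=\{1,\dots,K\}$. Let $\mathbf 1$ be the all-one profile and $\mathbf e_k$ the $k$th unit vector in $\mathbb R^K$.

### 2.1 Bottom Data Layer

Given $\mathbf A=\alpha$, the responses are independent, and $R^j$ has law $P_{j,\alpha}$. This law belongs to a known family with parameter $\nu_{j,\alpha}$ and possibly an item-specific dispersion parameter $\gamma_j$. The family is identifiable, meaning that $P_{j,\alpha}$ determines $(\nu_{j,\alpha},\gamma_j)$. This holds for the Bernoulli, Poisson, normal, transformed-normal, and Gamma families used by Liu et al. (2025).

Let $Q=(q_{jk})\in\{0,1\}^{J\times K}$ have rows $\mathbf q_j$, and let $\mathcal K_j=\{k:q_{jk}=1\}$. Then

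$$
\nu_{j,\alpha}=\sum_{M\subseteq[K]}\beta^j_M\prod_{k\in M}\alpha_k,\qquad \beta^j_M=0\ \text{ unless } M\subseteq\mathcal K_j. \tag{1}
$$

This is the all-effect model. The main-effect model keeps only $|M|\le1$, and the DINA model keeps only $M=\emptyset$ and $M=\mathcal K_j$. Every parameter value satisfies the monotonicity condition

$$
\nu_{j,\alpha}>\nu_{j,\alpha'}\quad\text{whenever } \alpha\succeq\mathbf q_j \text{ and } \alpha'\not\succeq\mathbf q_j, \tag{2}
$$

where $\succeq$ is the coordinatewise order. By (1) and (2),

$$
q_{jk}=1\iff P_{j,\mathbf 1}\ne P_{j,\mathbf 1-\mathbf e_k}. \tag{3}
$$

Item $j$ is *pure* for attribute $k$ if $\mathcal K_j=\{k\}$. The first $K$ items are known *anchors*: under every parameter value, item $k$ is pure for attribute $k$. The other rows of $Q$ are unknown.

### 2.2 Latent Layers

The traits satisfy $\theta\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal. Given $\theta$, the attributes are independent, with

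$$
P(A_k=1\mid\theta)=\Phi(\lambda_0^k+\theta^\top\lambda_1^k). \tag{4}
$$

Let $\Lambda$ be the $K\times D$ matrix with rows $(\lambda_1^k)^\top$. Signs are fixed by requiring the first nonzero entry in each column of $\Lambda$ to be positive. This covers the convention of Liu et al. (2025) that the first loading on each factor is positive.

The attributes are partitioned into known groups $L_1,\dots,L_G$, and each group has its own factor. Let $\Sigma^\star=(\sigma_{gh})$ be the correlation matrix of these group factors. There are two structures.

- *Subscale.* Here $D=G$ and $\Sigma=\Sigma^\star$. An attribute may load only on its group's factor.
- *Bifactor.* Here $D=G+1$ and $\Sigma=\operatorname{diag}(1,\Sigma^\star)$. An attribute may load only on the general factor $\theta_1$ and on its group's factor.

Call an attribute *active* if its loading on its group's factor is nonzero. Let $K_g$ be the number of active attributes in $L_g$.

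### 2.3 Standardizing the Probit Layer

Define

$$
c_k=\bigl(1+(\lambda_1^k)^\top\Sigma\lambda_1^k\bigr)^{1/2},\qquad \tau_k=\lambda_0^k/c_k,\qquad \Delta=\operatorname{diag}(c_1,\dots,c_K)^{-1}\Lambda,\qquad \Gamma=\Delta\Sigma\Delta^\top .
$$

With independent standard normal errors $\varepsilon_k$, model (4) can be written as $A_k=1\{Z_k<\tau_k\}$, where $Z_k=(\varepsilon_k-\theta^\top\lambda_1^k)/c_k$. The $Z_k$ are jointly normal with mean zero, unit variances, and correlations $\Gamma_{kl}\in(-1,1)$ for $k\neq l$. Hence

$$
P(A_k=1)=\Phi(\tau_k),\qquad P(A_k=A_l=1)=\Phi_2(\tau_k,\tau_l;\Gamma_{kl})\quad(k\neq l),
$$

where $\Phi_2(x,y;\rho)$ is the standard bivariate normal distribution function. For $|\rho|<1$, the derivative $\partial\Phi_2(x,y;\rho)/\partial\rho$ equals the bivariate normal density at $(x,y)$, and so is positive (Plackett, 1954). Therefore **the law of $\mathbf A$ determines $\tau$ and the off-diagonal entries of $\Gamma$.**

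Since $\Gamma_{kk}=1-c_k^{-2}$, the triple $(\tau,\Delta,\Sigma)$ determines $(\lambda_0,\Lambda,\Sigma)$. It thus suffices to recover $(\Delta,\Sigma)$ from the off-diagonal entries of $\Gamma$. Passing from $\Lambda$ to $\Delta$ changes neither the signs of entries nor the rank of any set of rows.

Let $\mathbf a_g$ be the column of $\Delta$ for the factor of group $g$; it vanishes outside $L_g$. Let $\mathbf u$ be the column for the general factor, with $\mathbf u=0$ in the subscale case. Then

$$
\Gamma=\mathbf u\mathbf u^\top+\Gamma^\star,\qquad \Gamma^\star=\sum_{g,h}\sigma_{gh}\,\mathbf a_g\mathbf a_h^\top. \tag{5}
$$

## 3 Identifiability

A model is *identifiable at* a true parameter value if no other value in the model gives the same law to the observed variables. Competing values obey the restrictions of Section 2, but they need not satisfy any of the lettered conditions below.

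We begin with the data layer, for which Liu et al. (2025) assume the following.

> **A.** Every attribute has at least two pure items.
>
> **B.** After two pure items per attribute are set aside, any two profiles $\alpha\ne\alpha'$ satisfy $\nu_{j,\alpha}\ne\nu_{j,\alpha'}$ for some remaining item $j$.

Applying B to the profiles $\mathbf 1$ and $\mathbf 1-\mathbf e_k$ shows that A and B imply

> **B′.** Every attribute is measured by at least three items.

Given A, condition B′ is strictly weaker than B. For example, take a DINA model with $K=2$, two pure items per attribute, and a fifth item measuring both attributes. The fifth item does not separate $(0,0)$ from $(1,0)$.

**Proposition 1.** *Consider the data layer of Section 2.1, with known anchors and an unrestricted attribute distribution $\pi_\alpha=P(\mathbf A=\alpha)$. Suppose the true value satisfies A and B′, and has $\pi_\alpha>0$ for all $\alpha$. Then $(\pi,Q,\beta,\gamma)$ is identifiable from the law of $\mathbf R$.*

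The next two propositions concern the probit layer, with $\mathbf A$ treated as observed.

**Proposition 2.** *In the subscale model, $(\lambda_0,\Lambda,\Sigma)$ is identifiable from the law of $\mathbf A$ if, at the true value, every group $g$ satisfies one of the following:*

> **C1.** $K_g\ge3$;
>
> **C2.** $K_g=2$ *and* $\sigma_{gh}\ne0$ *for some* $h\ne g$.

Liu et al. (2025) define $K_g$ as the group size, with the understanding that a factor contributes to each attribute assigned to it. The two definitions then agree. Attributes with zero loadings cannot be counted: with $D=1$, $K=3$, and third loading zero, only the product of the first two standardized loadings is determined.

For the bifactor model, say that a subset of a group has *rank two* if the corresponding rows of $\Lambda$ have rank two. Equivalently, the vectors of general and group loadings on that subset are linearly independent. Let $H=\{g:L_g\text{ has rank two}\}$.

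**Proposition 3.** *In the bifactor model, $(\lambda_0,\Lambda,\Sigma)$ is identifiable from the law of $\mathbf A$ if, at the true value, $\Sigma$ is positive definite, $K_g\ge3$ for all $g$, and one of the following holds:*

> **C3.** $|H|\ge3$;
>
> **C4.** $|H|=2$, *and some group can be partitioned into two sets of rank two.*

Together, the three propositions give the main result.

**Theorem 1.** *Consider the HO-GRCDM of Section 2, with known anchors and known groups. Suppose the true value satisfies A and B′, as it does whenever it satisfies A and B. Then $(Q,\beta,\gamma,\lambda_0,\Lambda,\Sigma)$ is identifiable from the law of $\mathbf R$ in each of the following cases.*

*(a) The higher-order layer is subscale, and every group satisfies C1 or C2 at the true value.*

*(b) The higher-order layer is bifactor, and at the true value $\Sigma$ is positive definite, $K_g\ge3$ for all $g$, and C3 or C4 holds.*

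With B in place of B′, this is Theorem 1 of Liu et al. (2025). Their condition (16) is the requirement $K_g\ge3$ in part (b).

## 4 Discussion

We have proved the identifiability theorem for HO-GRCDMs without tensor uniqueness or imported factor-analytic theorems. The main saving comes from using the anchors at the start. The original proof first identifies the data layer up to a permutation of the attributes, and uses the anchors only to name them. But the anchors are pure under the competing value too, and this is what makes the moment identity available.

Two auxiliary statements of Liu et al. (2025) are not reproved here, because their main theorem does not need them. One is identifiability of the data layer up to permutation when no anchors are known. The other is the necessity of C1 and C2 for the probit layer on its own. We also make no claim that A and B′ are necessary.

# Supplementary Material

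## A Proofs of the Identifiability Results

Throughout, a bar marks a competing parameter value that gives the observed variables the same law as the true value.

### Proof of Proposition 1

By A, we may number the non-anchor items so that item $K+k$ is pure for attribute $k$ under the true $Q$. By B′, every attribute is then measured by some item $j>2K$.

**Step 1: Unbiased indicators.** An item $j$ that is pure for attribute $k$ has two conditional laws, $P^0$ and $P^1$, which differ by (3). Choose an event $\mathcal E$ on which they differ, and put

$$
f(R^j)=\frac{1\{R^j\in\mathcal E\}-P^0(\mathcal E)}{P^1(\mathcal E)-P^0(\mathcal E)}.
$$

This bounded statistic has conditional mean $A_k$ given $\mathbf A$. Now take one pure item per attribute and a profile $\alpha$. Multiply together the corresponding statistics, using $f$ where $\alpha_k=1$ and $1-f$ where $\alpha_k=0$. By conditional independence, the product has conditional mean $1\{\mathbf A=\alpha\}$.

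Build such products $U_b$ from items $1,\dots,K$ under the *competing* value, and $V_\alpha$ from items $K+1,\dots,2K$ under the *true* value. They are fixed functions of $\mathbf R$, and

$$
\bar{\mathbb E}[U_b\mid\mathbf A]=1\{\mathbf A=b\},\qquad \mathbb E[V_\alpha\mid\mathbf A]=1\{\mathbf A=\alpha\}.
$$

The anchors are also pure under the true value, so

$$
w(b,\alpha):=\mathbb E[U_b\mid\mathbf A=\alpha]=\prod_{k=1}^Kw_k(b_k,\alpha_k),
$$

where each $w_k$ is a real $2\times2$ matrix with $w_k(0,a)+w_k(1,a)=1$ for $a=0,1$.

**Step 2: One expectation, computed twice.** Let $j>2K$, and let $\mathcal E$ be any event. Evaluating the mean of $U_bV_\alpha1\{R^j\in\mathcal E\}$ under both values gives

$$
\pi_\alpha\,w(b,\alpha)\cdot P_{j,\alpha}(\mathcal E)=\bar\pi_b\,\bar{\mathbb E}[V_\alpha\mid\mathbf A=b]\cdot\bar P_{j,b}(\mathcal E).
$$

Taking $\mathcal E$ to be the whole space shows that the two coefficients are equal. Since $\pi_\alpha>0$,

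$$
w(b,\alpha)\ne0\quad\Longrightarrow\quad P_{j,\alpha}=\bar P_{j,b}\ \text{ for all } j>2K. \tag{6}
$$

Suppose both entries in some row $b_k$ of $w_k$ are nonzero. For each $l\ne k$, choose $b_l$ with $w_l(b_l,1)\ne0$, which is possible because the columns of $w_l$ sum to one. Then $w(b,\mathbf 1)$ and $w(b,\mathbf 1-\mathbf e_k)$ are both nonzero. By (6), $P_{j,\mathbf 1}=P_{j,\mathbf 1-\mathbf e_k}$ for all $j>2K$. By (3), no such item measures attribute $k$, a contradiction.

So each row of $w_k$ contains a zero. As its columns sum to one, $w_k$ is a permutation matrix. Hence, for some $s\in\{0,1\}^K$,

$$
w(b,\alpha)=1\{b=\alpha\oplus s\},
$$

where $\oplus$ denotes addition modulo 2.

**Step 3: Reading off the parameters.** The statistic $X=U_{\alpha\oplus s}$ has conditional mean $1\{\mathbf A=\alpha\}$ under the true value and $1\{\mathbf A=\alpha\oplus s\}$ under the competing value. Comparing the means of $X$, and of $X\,1\{R^j\in\mathcal E\}$ for $j>K$, gives

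$$
\pi_\alpha=\bar\pi_{\alpha\oplus s},\qquad P_{j,\alpha}=\bar P_{j,\alpha\oplus s}. \tag{7}
$$

This covers all the items used in $V_\alpha$, so $V_\alpha$ has the same two conditional means as $X$. Using $V_\alpha$ in place of $X$ extends (7) to $j\le K$.

Since the response families are identifiable, $\gamma=\bar\gamma$ and $\nu_{j,\alpha}=\bar\nu_{j,\alpha\oplus s}$. By (2), both $\nu_{k,\alpha}$ and $\bar\nu_{k,\alpha}$ increase strictly in $\alpha_k$ and depend on no other coordinate, so $s=0$. Thus $\pi=\bar\pi$, and (3) gives $Q=\bar Q$. Finally, $\beta=\bar\beta$ because a function on $\{0,1\}^K$ has a unique expansion of the form (1). $\square$

### Proof of Proposition 2

By Section 2.3, $\Gamma$ and $\bar\Gamma$ agree off the diagonal, and it suffices to prove $(\Delta,\Sigma)=(\bar\Delta,\bar\Sigma)$.

**Step 1: The diagonal.** Let $k\in L_g$, and choose an active $l\in L_g\setminus\{k\}$. There is an $m\notin\{k,l\}$ with $\Gamma_{lm}\ne0$. Under C1, take another active attribute of $L_g$. Under C2, take an active attribute of a group $h\neq g$ with $\sigma_{gh}\ne0$. Since $k$ and $l$ lie in the same group, (5) gives

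$$
\Gamma_{kk}\Gamma_{lm}=\Gamma_{kl}\Gamma_{km},
$$

and the same identity holds for $\bar\Gamma$. Hence $\Gamma_{kk}=\bar\Gamma_{kk}$, and so $\Gamma^\star=\Gamma=\bar\Gamma=\bar\Gamma^\star$.

**Step 2: The group factors.** Comparing the $L_g\times L_h$ blocks of $\Gamma^\star=\bar\Gamma^\star$ gives

$$
\sigma_{gh}\,\mathbf a_g\mathbf a_h^\top=\bar\sigma_{gh}\,\bar{\mathbf a}_g\bar{\mathbf a}_h^\top.
$$

Taking $h=g$ yields $\bar{\mathbf a}_g=\pm\mathbf a_g$, and the sign convention forces $\bar{\mathbf a}_g=\mathbf a_g$. These vectors are nonzero, so $\bar\sigma_{gh}=\sigma_{gh}$ for all $g,h$. $\square$

### Proof of Proposition 3

Both C3 and C4 provide *three disjoint pairs of rank two, not all in the same group*. Under C3, take a pair from each of three groups in $H$. Under C4, take one from each part of the partitioned group and one from the other group in $H$. Fix these three pairs.

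By Section 2.3, the matrix $\Psi=\Gamma-\bar\Gamma$ is diagonal. Let $S=\{k:\Psi_{kk}\ne0\}$ and $T=[K]\setminus S$. Let $\Delta_T$ consist of the rows of $\Delta$ indexed by $T$, and let $r$ be its rank.

**Step 1: A rank inequality.** We claim that

$$
|S|\le2(D-r). \tag{8}
$$

The kernel of $\bar\Gamma$ has dimension at least $K-D$. On this kernel, consider the linear map $x\mapsto\Psi x=\Gamma x$.

Each image vector has the form $\Delta z$ and vanishes on $T$, so $\Delta_Tz=0$. The image therefore has dimension at most $D-r$.

If $x$ is mapped to zero, then $\Psi x=0$ shows that $x$ is supported on $T$. Also $\Gamma x=0$ gives $\Delta^\top x=0$, because $\Sigma$ is positive definite. Such vectors lie in a space of dimension $|T|-r$.

The rank–nullity theorem now gives $K-D\le(D-r)+(K-|S|-r)$, which is (8).

**Step 2: The diagonal.** Call a group *lost* if all its active attributes lie in $S$, and let $p$ be the number of lost groups. Let $\mathbf v=(1,0,\dots,0)\in\mathbb R^D$ be the direction of the general factor. From each group that is not lost, choose one active attribute in $T$. Their $D-1-p$ rows, together with $\mathbf v$, are linearly independent. In particular, (8) gives $|S|\le2p+2$.

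Suppose $\mathbf v$ is not in the row space of $\Delta_T$. The two rows of a rank-two pair span a plane containing $\mathbf v$, so each of the three pairs meets $S$. The row of an inactive attribute is a multiple of $\mathbf v$, so a lost group has all its nonzero rows in $S$. A group containing $m$ of the three pairs therefore has

- at least $m$ attributes in $S$, if it is not lost;
- at least $\max(3,2m)\ge m+2$ attributes in $S$, if it is lost.

Summing over the groups gives $|S|\ge2p+3$, a contradiction.

Hence $\mathbf v$ is in the row space of $\Delta_T$, and $r\ge D-p$. Since $K_g\geq 3$ for all $g$, (8) gives $3p\le|S|\le2p$. Thus $p=0$, $S=\emptyset$, and $r=D$. That is, $\Gamma=\bar\Gamma$, and $\Delta$ has full column rank.

**Step 3: The general factor.** The matrix $\Gamma=\bar\Gamma$ has rank $D$, so $\Delta$ and $\bar\Delta$ have the same column space. Write $\bar{\mathbf a}_g=t\,\mathbf u+\sum_ht_h\mathbf a_h$. One of the three pairs lies outside $L_g$, where $\bar{\mathbf a}_g$ vanishes. That pair has rank two, so $t=0$. Thus every $\bar{\mathbf a}_g$ lies in $W=\operatorname{span}(\mathbf a_1,\dots,\mathbf a_G)$.

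Since $\mathbf u\notin W$, we can choose $y\perp W$ with $\mathbf u^\top y=1$. Applying (5) to $y$ under both values gives $\mathbf u=(\bar{\mathbf u}^\top y)\,\bar{\mathbf u}$. Taking the inner product with $y$ gives $(\bar{\mathbf u}^\top y)^2=1$. So $\bar{\mathbf u}=\pm\mathbf u$, and the sign convention forces $\bar{\mathbf u}=\mathbf u$.

Subtracting $\mathbf u\mathbf u^\top$ in (5) leaves $\Gamma^\star=\bar\Gamma^\star$. Step 2 in the proof of Proposition 2 now identifies the group loadings and $\Sigma^\star$. $\square$

### Proof of Theorem 1

Under (4), every attribute profile has positive probability. Proposition 1 therefore identifies $(Q,\beta,\gamma)$ and the law of $\mathbf A$. That law identifies $(\lambda_0,\Lambda,\Sigma)$, by Proposition 2 in case (a) and by Proposition 3 in case (b). $\square$
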